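\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Uniqueness without Identities:\\
Virtual Implementation under Scalable Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that deters fake accounts in one equilibrium may fail completely in
another. The optimal holdback rule of Odahara (2026), for example, has an
equilibrium in which the entrant takes the good for free. We ask which rules
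can instead be made the only rationalizable outcome when everyone can open any
number of accounts. We consider finite type spaces with an uncertain
population, commitment limits, and one private good that everybody values. A
bounded rule that treats strategically indistinguishable types alike can be
approximated by anonymous dominance-solvable mechanisms if and only if it is
Bayesian incentive compatible against false names. We also study how strong the
incentives can be. When $K$ identical participants without commitment limits
contest a good worth $v$, no mechanism eliminates non-entry by iterated
dominance with a margin above $v2^{1-K}$, and this bound is tight within a
factor of two. Inverse-polynomial margins are attainable in two settings. In
the first, intended users have capacities on a bounded grid and value the good
more than entrants do, and entrant non-entry is uniquely selected. In the
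second, correlated equilibrium replaces dominance, under a common prior and
further conditions on values, capacities, and headcount beliefs.
\end{abstract}

\section{Introduction}

An incentive-compatible mechanism may have bad equilibria besides the intended
one. With verified identities there is a general remedy. After an arbitrarily
small perturbation of the outcome, the intended behavior can be made the only
behavior that survives iterated dominance \citep{AM92a,AM92b}. The construction
starts from a fixed list of agents and fines the first who contradicts her own
report. An operator allocating tickets or compute time to open accounts has no
such list. A participant can stay away, appear under many names, or tell the
truth in one account and lie in another. We show that the remedy survives all
of this. Once a rule meets the incentive constraints that false names impose,
open identity adds no further obstacle to uniqueness.

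The problem is acute in the model of \citet{Odahara}. There,
commitment-limited intended users face a richer entrant with a lower value, and
the optimal local rule retains commitments and withholds the good when the
strongest rival is high. The entrant is deterred by the presence of the users.
The same punishments, however, let the presence of the entrant deter the users.
Odahara leaves open whether other equilibria exist. We observe that one of them
gives the entrant the good at no cost, and that non-entry is weakly dominated.

Our mechanism divides each message into a \emph{registration} and a list of
\emph{claims}. The claims determine the allocation, and each claim may speak
for any number of identities, real or invented. A second account therefore buys
no additional influence. Registration earns a small reward that shrinks
geometrically with the number of accounts. Since nothing else depends on how
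many accounts a person holds, this reward makes exactly one account dominant,
however large the stakes in the allocation. The operator thus obtains a list of
agents from the participants themselves. Small bets then elicit their types,
and fines remove the invented identities from the claims, one position at a
time.

One may object that the registration reward is exponentially small. We prove
that some incentive of this size is unavoidable when the participants to be
served are scalable. It can be avoided when they are commitment-limited. The
limited capacity that handicaps intended users in an auction also lets the
operator reward their registration without inviting unlimited imitation.

\paragraph{Contributions.}
First, Theorem~\ref{thm:main} characterizes virtual implementation by
dominance-solvable mechanisms that are open to unlimited accounts. For bounded
rules that treat indistinguishable types alike, false-name incentive
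compatibility is necessary and sufficient. The theorem allows public decisions,
complementarities, interdependent values, unbounded populations, and beliefs
without a common prior. As a consequence, strategy-proof and individually
rational rules need no identity checks if types are distinguishable and it is
commonly known that two participants know the headcount
(Corollary~\ref{cor:census}). Second, Theorem~\ref{thm:barrier} shows that
iterated dominance can bring $K$ identical scalable participants into a
one-good mechanism only with a margin of order $2^{-K}$. Third, two theorems
recover inverse-polynomial margins. For commitment-limited users with
capacities on a grid, Theorem~\ref{thm:limited} turns weak support for
non-entry into unique selection of it. In particular, Odahara's optimal surplus
can be approached with a unique equilibrium in which the entrant stays out.
Theorem~\ref{thm:ce} covers scalable participants under correlated equilibrium.
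It assumes private values, an affordable prize of common value, and a common
prior under which participants agree about the headcount.

\paragraph{Scope and interpretation.}
Types are finite, utilities and total retained burdens under the target rule
are bounded, and some private good is valued by everyone. The operator knows
the type space and can commit. Participants do not collude, and extra accounts
do not enlarge anyone's total capacity. Implementation is virtual, meaning that
the target rule is used with probability $1-\delta$. The mechanisms have long
messages and lie outside Odahara's local class. They also require many rounds
of deletion, so the criticism of \citet{GR92} applies to them. At their
solution they reproduce the target rule, including any reliance it has on
counts.

\paragraph{Relation to prior work.}
The division of the outcome into many small parts, the fine for the first
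inconsistency, and the measurability condition come from \citet{AM92a,AM92b}.
Anonymity has since been imposed on mechanisms for a given set of agents
\citep{AJ18,BDD23}, and known type frequencies have been used for unique
implementation \citep{BK11}. In these models each agent sends one message.

Work on false names has mostly asked whether honest play is optimal.
Dominant-strategy requirements exclude efficient combinatorial auctions
\citep{YSM04} and majority voting \citep{Conitzer08}, and leave only the
second-price auction among non-wasteful single-item rules \citep{Pan24}.
\citet{GLT20} and \citet{Pan24} study Bayesian relaxations, and
\citet{LWC26} analyze the equilibria of a family of Sybil-proof contests.
Letting one account speak for several is the idea behind the revelation
principles of \citet{YSM04} and \citet{Pan24}. We use it to separate
registration from allocation.

The closest precedent is \citet{MDP23}. They show that $2^{1-n}$ is the best
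per-account share in dominant-strategy reward sharing among $n$ accounts, and
our registration reward is a variant of their shrinking pie.
Theorem~\ref{thm:barrier} extends their doubling argument to arbitrary
messages, burdens, and rounds of deletion. They also give nearly efficient
reward-sharing games with a unique equilibrium when players know their number.
Theorem~\ref{thm:ce} uses the contest of \citet{Tullock80} and the convexity
property that \citet{EMN09} call social concavity. We know of no earlier
general characterization of unique implementation under false names.

\section{Model and Open Mechanism Class}
\label{sec:model}

An \emph{outcome} for $n$ accounts consists of a public decision $y$ from a
finite set $Y$, disjoint bundles $B_1,\dots,B_n$ from a finite set $G$ of goods,
and retained burdens $r_1,\dots,r_n\geq0$. \emph{Holdback} is the outcome with
a default decision $y_0$, empty bundles, and no burdens.

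Participants have types in a finite set $T$. Their number is finite but need
not be known or bounded. Type $t$ has a commitment capacity
$\kappa_t\in[0,\infty]$ and is \emph{scalable} if $\kappa_t=\infty$. She holds
a belief $\pi_t$, with expectation $\E_t$, over vectors $z\in\Z_+^T$ that count
the other participants by type. We write $|z|$ for their number and $e_t$ for a
unit vector. If her accounts together receive bundle $B$ and burden $r$, her
payoff is $u_t(y,B,z)-r$, where $u_t$ is bounded and
$u_t(y_0,\varnothing,z)=0$. Values are \emph{private} if no $u_t$ depends on
$z$. We assume that some good $g$, the \emph{prize}, satisfies
\begin{equation}
 u_t(y_0,\{g\},z)\geq v>0\qquad\text{for all }t\text{ and }z.
 \label{eq:prize}
\end{equation}
The prize may be the contested good itself or a coin.

\paragraph{Open mechanisms.}
An \emph{open mechanism} has a countable set of messages, each requiring a
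finite commitment. It maps every finite list of messages, one per account, to a
lottery over outcomes. No burden exceeds the account's commitment, and
permuting the accounts permutes their treatment. Participants simultaneously
choose \emph{portfolios}. A portfolio is a finite multiset of messages, and it
is feasible for $t$ if its total commitment is at most $\kappa_t$. The empty
portfolio is non-entry. Capacity limits a person's total only, so one account
may carry whatever its owner could have spread over several.

\paragraph{Solution concept.}
Given sets $(S_t)$ of portfolios, a \emph{conjecture} for type $t$ is a joint
distribution of the other participants' types and portfolios such that the type
counts have law $\pi_t$ and each portfolio lies in the set for its owner's
type. Arbitrary correlation is allowed. A portfolio is \emph{dominated} if some
finite mixture of feasible portfolios has a strictly higher expected payoff
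under every conjecture. Start with all feasible portfolios and delete the
dominated ones in rounds. The mechanism is \emph{dominance solvable}, with
solution $\sigma$, if from some round on each type $t$ is left with exactly one
portfolio $\sigma_t$. Then $\sigma$ is the only Bayesian equilibrium, pure or
mixed, and the only interim correlated rationalizable behavior \citep{DFM07}.

\paragraph{Rules.}
A \emph{rule} $f$ maps each finite list of types to a lottery over outcomes,
with one entry per listed person. It is anonymous, retains at most $\kappa_t$
from an entry of type $t$, and retains at most some constant $R$ in total. Let
$W_t(\xi,z)$ be the payoff of type $t$ when the other participants $z$ are
entered truthfully and she owns additional entries $\xi\in\Z_+^T$. The rule is
\emph{false-name incentive compatible} if, for every $t$,
\begin{equation}
 \E_tW_t(e_t,z)\geq\E_tW_t(\xi,z)
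 \qquad\text{whenever }\sum_{s}\xi_s\kappa_s\leq\kappa_t,
 \label{eq:fic}
\end{equation}
with $0\cdot\infty=0$. The case $\xi=0$ is the participation constraint.

The rule is \emph{virtually implementable} if, for every $\delta>0$, some
dominance-solvable open mechanism has the following property. At every list of
types, its solution yields an outcome that, aggregated by owner, is within
total variation distance $\delta$ of $f$. We require total retention in these
mechanisms to be bounded independently of $\delta$.

\paragraph{Distinguishable types.}
Types are told apart by their capacities and by how they rank bets on the other
participants. Let $O=Y\times2^G\times\{0,1\}$, and for $o=(y,B,\iota)$ put
$\tilde u_t(o,z)=u_t(y,B,z)-\iota\min\{\kappa_t,1\}$. Let $\cP_0$ partition $T$
by capacity. Given $\cP_{h-1}$, let $[z]_{h-1}$ count the members of $z$ in
each of its cells, and define the array
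\begin{equation}
 \Lambda^h_t(w,o)=\E_t\bigl[\tilde u_t(o,z)\one\{[z]_{h-1}=w\}\bigr].
 \label{eq:array}
\end{equation}
Two types share a cell of $\cP_h$ if they have the same capacity and their
arrays $\Lambda^h$ are positive multiples of each other. If $\cP_h$ refines
$\cP_{h-1}$, then $\Lambda^h$ is obtained by summing entries of
$\Lambda^{h+1}$, so $\cP_{h+1}$ refines $\cP_h$. The partitions therefore
stabilize at some $\cP_H$ with $H\geq1$. Types in one cell of $\cP_H$ are
\emph{equivalent}, and a rule is \emph{measurable} if it depends on types only
through these cells. If no two types are equivalent, every rule is measurable.

\paragraph{The benchmark.}
\citet{Odahara} has one good and $K\geq2$ intended users. They have value
$v_C>1$ and independent capacities with a strictly increasing, absolutely
continuous CDF $F$ on $[0,1]$ whose density is positive almost everywhere. One
scalable entrant has value $v_D\in(0,v_C)$. An account with commitment $a>0$
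whose strongest rival commits $m$ receives allocation and burden
\begin{equation}
 x^*(a,m)=\one\Bigl\{F(m)<\min\bigl(F(a),\tfrac{v_C}{v_D}q_R(a)\bigr)\Bigr\},
 \qquad r^*(a,m)=a\one\{F(m)\geq q_R(a)\},
 \label{eq:threeband}
\end{equation}
where $q_R(a)^K=\max\{1-v_DF(a)^K/a,\ a/(a+v_C^Kv_D^{1-K})\}\in(0,1)$. A zero
commitment receives and pays nothing. In the \emph{designated profile}, users
commit fully and the entrant stays out. Odahara's main theorem shows that,
against this profile, every entrant commitment earns exactly zero and a user's
payoff $U_C^*(a)$ increases strictly from $U_C^*(0)=0$. The resulting surplus
$\PS^*=K\int U_C^*\dd F$ is the largest among deterring rules that depend only
on $(a,m)$ and serve only a strict leader.

\begin{proposition}[The benchmark rule has a zero-surplus equilibrium]
\label{prop:bad}
Under \eqref{eq:threeband}, every positive commitment weakly dominates
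non-entry for the entrant. There is an equilibrium in which the entrant obtains
the good without a burden and the users obtain zero.
\end{proposition}
\begin{proof}
The payoff $v_Dx^*(a,m)-r^*(a,m)$ is nonincreasing in $m$, and users cannot
exceed their capacities. Hence $a>0$ earns at least zero against any user
behavior. It earns $v_D$, the largest possible payoff, when all users commit
zero. If the entrant commits one, a user who commits $a$ receives nothing and
forfeits $a$, so zero is her best response.
\end{proof}

\section{The Implementation Theorem: Registration and Claims}
\label{sec:main}

\begin{theorem}[Implementation without identities]
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, a measurable rule is
virtually implementable if and only if it is false-name incentive compatible.
The implementing mechanisms can be chosen so that every participant opens
exactly one account. With private values, every virtually implementable rule is
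measurable.
\end{theorem}

\paragraph{Claims.}
All of our implementing mechanisms share one component. Fix a \emph{base} open
mechanism with payoffs in $[-C,C]$ and a pure equilibrium $\sigma^0$. A message
in the new mechanism consists of a registration and $L$ claims. Each claim is
an arbitrary base portfolio. Each registration \emph{prescribes} a base
portfolio and requires a commitment at least as large as that portfolio's. The
commitment of the message is the largest of the amounts required by its
registration and by each of its claims.

With probability $1-\delta$ the operator runs the \emph{allocation stage}. It
draws $\ell$ uniformly from $\{1,\dots,L\}$ and runs the base mechanism on the
union of all $\ell$th claims. Each account receives the goods and burdens
assigned to its own claim. With probability $\delta$ the operator runs a
\emph{registration stage}, which differs across our constructions.

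An account is \emph{consistent} at $\ell$ if its $\ell$th claim is the
portfolio prescribed by its registration. It is a \emph{first offender} if it
is inconsistent at the earliest position at which any account is. The
\emph{bonus} of account $j$ is
\begin{equation}
 b_j=\one\{j\text{ is not a first offender}\}
 +\frac1L\,\#\{\ell:j\text{ is consistent at }\ell\}\in[0,2].
 \label{eq:bonus}
\end{equation}

\begin{lemma}[Merging and correction]
\label{lem:claims}
\leavevmode
\begin{enumerate}
\item A participant can replace any feasible portfolio, including the empty
one, by a single account with any registration she can afford, without changing
her allocation-stage payoff against any behavior of the others.
\item Suppose type $t$ holds one account, which prescribes $\sigma^0_t$ and is
first inconsistent at $\ell$. Consider a conjecture under which the other
accounts are consistent before $\ell$ and together prescribe exactly what
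$\sigma^0$ assigns to the other participants. Let $E$ be the event that one of
them is inconsistent at $\ell$. Correcting her $\ell$th claim is feasible,
raises her bonus by at least $\one_E+1/L$, and lowers her expected
allocation-stage payoff by at most $4C\Prb(E)/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, let the new $\ell$th claim be the union of her old $\ell$th
claims. Its commitment is at most her old total. The base mechanism receives
the same input, and she owns the same part of it.

For the second part, her registration already covers the commitment of
$\sigma^0_t$. She is a first offender before the correction, and on $E$ she is
not one afterward. She also gains one consistent position. The allocation stage
changes only if $\ell$ is drawn. If the other $\ell$th claims were always as
prescribed, the correction would weakly raise her expected payoff, because
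$\sigma^0$ is an equilibrium. They differ from the prescription only on $E$,
where each of the two payoffs being compared moves by at most $2C$.
\end{proof}

\paragraph{Registration.}
For Theorem~\ref{thm:main}, the base is the direct mechanism for $f$. A
registration names a cell $c_h$ of each partition $\cP_h$ and prescribes one
base account reporting $c_H$. With $n$ accounts, the registration stage gives
account $j$ the prize with probability
\begin{equation}
 4^{-n}\bigl(1+\gamma(c^j_0)+\varphi b_j\bigr),
 \label{eq:reward}
\end{equation}
where $\gamma\leq1/4$ increases with the registered capacity and $\varphi$ is
small. With still smaller probabilities it settles bets, chosen through
$c^j_h$, on the other accounts' reports $c_{h-1}$.

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
By merging, the number of accounts can be chosen on the basis of the
registration stage alone. Holding $k\geq2$ accounts multiplies the reward by
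roughly $k4^{1-k}\leq1/2$, and holding none forfeits it. The first round thus
leaves one account per person, registered at full capacity. The bets then make
$c_1,\dots,c_H$ truthful in turn. Finally, the correction lemma makes the $L$
claims consistent in turn. Necessity holds because a participant can copy the
solution portfolios of any group she can afford. Section~\ref{app:main} gives
the complete proof.
\end{proof}

\paragraph{Known headcounts.}
Condition \eqref{eq:fic} is easy to meet when some participants know how many
are present, because a mismatch can be answered with holdback. Count checks of
this kind appear in \citet{MDP23} and in Odahara's appendix, with the count
known to the operator. Here the participants report it. Divide the types into
\emph{roles}, and call the vector of role counts of a population its
\emph{census}. Let some types be \emph{informed}, each naming one census.

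\begin{corollary}[Two informed participants replace identity checks]
\label{cor:census}
Suppose no two types are equivalent. Suppose every type is certain that at
least two participants are informed and that all informed participants name the
true census. Let $f$ be a rule with
\[
 W_t(e_t,z)\geq\max\{0,W_t(e_s,z)\}
\]
for all $t$, all $z$, and all $s$ in the role of $t$ with
$\kappa_s\leq\kappa_t$. Then some virtually implementable rule agrees with $f$
on every population that any type considers possible.
\end{corollary}
\begin{proof}
Apply $f$ to lists that have an informed entry and in which every informed
entry names the census of the list. Otherwise hold back. A participant of type
$t$ is certain that somebody else names the true census. Her deviations
therefore lead to holdback unless she submits one entry of her own role, in
which case she obtains $0$ or $W_t(e_s,z)$. Thus \eqref{eq:fic} holds, and
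Theorem~\ref{thm:main} applies.
\end{proof}

With one role, the displayed condition is ex post incentive compatibility and
individual rationality under verified identities. It covers the
Vickrey--Clarke--Groves combinatorial auction among scalable bidders and random
serial dictatorship over desirable goods. It also covers majority voting
between two alternatives that everyone weakly prefers to the default.

For the benchmark, use two roles, with one informed user type and one informed
entrant type for each $K\in\{2,\dots,N\}$. Let $f$ be a free uniform lottery
among the users, and assign the user types capacity zero. The resulting
mechanism can be built with integer commitments only, so a user with capacity
below one has exactly the options of a type with capacity zero. The users then
obtain surplus at least $(1-\delta)v_C$ in the unique rationalizable outcome.
This is almost the first best, and the operator knows neither $F$ nor the true
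$K\leq N$.

\paragraph{Why a prize is needed.}
Suppose there are no goods and all capacities are zero. Let voters with private
values know how many of them support each of two alternatives, and let
supporters of the same alternative have the same utility. Take the solution of
a dominance-solvable mechanism with one supporter on each side. It remains an
equilibrium when a further supporter is present and stays out, because her ally
could already have made any of her deviations. By uniqueness, the tallies
$(2,1)$ and $(1,2)$ yield the same lottery. Majority rule therefore cannot be
approximated in this environment, although adding a coin makes it possible.

\section{Incentive Margins and Robustness}
\label{sec:margins}

Call a deletion an \emph{$\varepsilon$-deletion} if the dominating mixture
gains at least $\varepsilon$ under every conjecture. A dominance-solvable
mechanism has \emph{margin} $\varepsilon$ if finitely many rounds of
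$\varepsilon$-deletion reach its solution. Those deletions remain valid when
payoffs are perturbed by less than $\varepsilon/2$. The next result shows that
exponentially weak incentives cannot be avoided in general, even by an operator
who knows the population exactly.

\begin{theorem}[Exponential barrier]
\label{thm:barrier}
Let there be one good and no public decision. Suppose a scalable type values
the good at $v$ and is certain that there are exactly $K-1$ other participants,
all of her own type. If $\varepsilon>v2^{1-K}$, then in every open mechanism
her non-entry survives all rounds of $\varepsilon$-deletion. If she is the only
type, some mechanism in which everyone enters is solvable with margin
$v2^{-K}$.
\end{theorem}
\begin{proof}
Write $U(s\mid x)\leq v$ for the payoff of portfolio $s$ when the other
accounts form the multiset $x$. Payoffs add across accounts, so
$U(\varnothing\mid x)=0$ and
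\begin{equation}
 U(s+s'\mid x)=U(s\mid s'+x)+U(s'\mid s+x).
 \label{eq:additive}
\end{equation}
Let $S$ be her surviving set at some round, and assume inductively that
$\varnothing\in S$. Let $X_i$ be the set of sums of $i$ members of $S$, so that
$X_0\subseteq\dots\subseteq X_{K-1}$. Define
\[
 V_i=\sup_\rho\ \inf_{x\in X_i}U(\rho\mid x)\in[0,v],
\]
where $\rho$ ranges over finite mixtures of all portfolios.

The supremum is unchanged if $\rho$ must be supported on $S$. To see this, let
$\rho$ guarantee $V_i-\eta$ and put mass $p$ outside $S$. Each deleted
portfolio is beaten by $\varepsilon$ throughout $X_{K-1}$ by some mixture.
Substituting these mixtures guarantees $V_i-\eta+p\varepsilon$, so
$p\leq\eta/\varepsilon$. Moving the mass $p$ to $\varnothing$ instead gives a
mixture on $S$ that guarantees $V_i-\eta-v\eta/\varepsilon$. Now let
$\eta\downarrow0$.

Let $1\leq i\leq K-1$, and let a mixture on $S$ guarantee $V$ on $X_i$. By
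\eqref{eq:additive}, the sum of two independent draws from it guarantees $2V$
on $X_{i-1}$. This sum is feasible because the type is scalable. Hence
$V_{i-1}\geq2V_i$, and $V_{K-1}\leq v2^{1-K}<\varepsilon$. No mixture beats
non-entry by $\varepsilon$ throughout $X_{K-1}$, so non-entry survives the next
round.

For the last statement, use a single message. With $n$ accounts, each receives
the good with probability $2^{1-n}$ and pays $v2^{-K}$. Extra accounts never
raise a participant's total probability, so the first round deletes all
portfolios with two or more accounts. One account then earns at least
$v2^{1-K}-v2^{-K}=v2^{-K}$, and the second round deletes non-entry.
\end{proof}

\paragraph{Commitment-limited users.}
The doubling step fails if the participants to be served cannot afford to act
as two people. Consider one good and no public decision, and fix a grid step
$\tau$ with $1/\tau$ an integer. In an \emph{access environment}, each type is
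either a user or an entrant. Users have value $v_C>1$ and capacities in
$\{\tau,2\tau,\dots,1\}$. Entrants are scalable and have values in $(0,v_D]$,
where $v_D<v_C$. Every type is certain that there are at most $N$ users in all,
where $N\geq2$. Beliefs are otherwise arbitrary, and the number of entrants is
unrestricted.

\begin{theorem}[Unique non-entry with a polynomial margin]
\label{thm:limited}
In an access environment, let $\Gamma$ be an open mechanism whose messages are
the commitments $\tau,\dots,1$. Suppose it is an equilibrium for each user to
commit fully in one account and for all entrants to stay out. For every
$\delta\in(0,1)$, there is an open mechanism that is solvable with margin
$\chi\delta^2\tau^2/N^3$, where $\chi>0$ depends only on $v_C$ and $v_D$. In
its solution, entrants open no account. Whenever there are at most $N$ users,
the equilibrium outcome of $\Gamma$ is used with probability $1-\delta$.
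\end{theorem}
\begin{proof}[Proof sketch]
The registration stage sells chances at the good for a unit price between $v_D$
and $v_C$ and charges a small fee per account. An account may instead be a
guest, which buys nothing but can still make claims. Entrants first reduce to
at most one guest account. Users then register their full capacity in one
account. The correction lemma empties the guests' claims, after which the fee
drives the guests out. See Section~\ref{app:limited}.
\end{proof}

\begin{corollary}[The benchmark value with a unique equilibrium]
\label{cor:benchmark}
In the benchmark, for every $\eta>0$, some dominance-solvable open mechanism
keeps the entrant out and gives the users surplus at least $\PS^*-\eta$. With
probability at least $1-\eta$, its solution applies a scaled-down version of
\eqref{eq:threeband} to the users' capacities, redrawn within the cells of a
fine grid.
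\end{corollary}

Section~\ref{app:benchmark} gives the proof. The bad equilibrium of
Proposition~\ref{prop:bad} can thus be removed at arbitrarily small cost, even
when users as well as the entrant can split identities.

\paragraph{Correlated equilibrium.}
The barrier also depends on allowing mutually inconsistent conjectures. Suppose
that beliefs come from a common prior $P$ on populations, so that $\pi_t(z)$ is
proportional to $(z_t+1)P(z+e_t)$. An \emph{$\varepsilon$-correlated
equilibrium} is a distribution over populations of type--portfolio pairs, with
type marginal $P$, that meets two conditions for each pair $(t,s)$ that occurs.
The belief of a participant holding $(t,s)$, computed in the same way, has type
marginal $\pi_t$. Under that belief, $s$ is feasible and no deviation gains more
than $\varepsilon$. Mixed Bayesian equilibria, with or without public
randomization, are examples.

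\begin{theorem}[A polynomial margin for correlated equilibrium]
\label{thm:ce}
Suppose values are private, the prize is worth exactly $v$ to every type, and
all capacities are at least $v$. Suppose there is a common prior with between
$2$ and $N$ participants, under which either every participant knows the
headcount or all types hold the same belief about it. Suppose distinct types
differ in capacity, utility, or belief about the headcount. Let $f$ be
false-name incentive compatible and let $\delta\in(0,1)$. Then some open
mechanism has exactly one $\varepsilon$-correlated equilibrium for every
$0\leq\varepsilon\leq\chi\delta^2N^{-20}$, and this equilibrium uses $f$ with
probability $1-\delta$. The constant $\chi>0$ depends only on $R$ and the set
of pairs $(\kappa_t,u_t)$.
\end{theorem}
\begin{proof}[Proof sketch]
Registration is a Tullock contest with a small fee per account. Let each
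participant consider merging into one account at the symmetric equilibrium
stake. Unless everybody already holds such an account, the gains sum to at
least a fixed inverse polynomial, plus a term with mean zero. An equilibrium
must therefore give the other profiles probability zero. Types and claims are
then corrected as before. See Section~\ref{app:ce}.
\end{proof}

We have not optimized the exponent. Theorems~\ref{thm:barrier} and~\ref{thm:ce}
both apply to a free lottery among identical scalable participants who know
their number $K\in\{2,\dots,N\}$, with holdback after a mismatch. For that
problem, the attainable margins under the two solution concepts differ
exponentially.

\section{Conclusion}

In finite environments with a private prize, the false-name incentive
constraints are the only additional restriction that open identity places on
virtual implementation. A bounded measurable rule that satisfies them can be
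made the unique rationalizable outcome up to an arbitrarily small error. A
designer may therefore optimize at a designated profile and treat equilibrium
selection afterward. Open identity does limit the strength of incentives, which
must be exponentially weak for iterated dominance to bring in identical
scalable participants. Commitment limits on the users, or equilibrium beliefs
under the conditions of Theorem~\ref{thm:ce}, restore polynomial margins. We do
not know whether a common prior alone is enough, or how much of $\PS^*$ can be
secured in every equilibrium when a commitment is the only message.

\clearpage
\appendix
\setcounter{section}{0}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large\bfseries Technical Appendix}
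\end{center}

\section{Complete Proof of the Implementation Theorem}
\label{app:main}

\begin{lemma}[Deletion criterion]
\label{lem:deletion}
For each type let
$A^0_t\supseteq A^1_t\supseteq\dots\supseteq A^I_t=\{\sigma_t\}$, where $A^0_t$
is the set of all feasible portfolios. Suppose that each member of
$A^i_t\setminus A^{i+1}_t$ is dominated, given the sets $A^i$, by a member of
$A^{i+1}_t$. Then the mechanism is dominance solvable with solution $\sigma$.
If all these gains are at least $\varepsilon$, it has margin $\varepsilon$.
\end{lemma}
\begin{proof}
Domination persists when the set of conjectures shrinks. By induction, the
survivors of round $i$ therefore lie in $A^i_t$. Successive replacements lead
from any portfolio to $\sigma_t$, and each raises the payoff against $\sigma$.
Hence $\sigma$ is an equilibrium and is never deleted. The same argument
applies to $\varepsilon$-deletions.
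\end{proof}

\subsection{The mechanism}

Let $f$ be measurable and satisfy \eqref{eq:fic}, and fix $\delta\in(0,1)$.
Choose $D\geq1$ greater than $R$ and every finite capacity. For a set $c$ of
types with a common capacity, let $d(c)$ be that capacity if it is finite and
$D$ otherwise. The base mechanism has the cells $c\in\cP_H$ as messages,
requires commitment $d(c)$, and applies $f$. Its feasible portfolios correspond
to the vectors $\xi$ in \eqref{eq:fic}, so one truthful account per person is an
equilibrium. The constant $C=\sup|u_t|+D\geq v$, with the supremum taken over
all types and arguments, bounds both the base payoffs and $|\tilde u_t|$.

A registration is a tuple $(c_0,\dots,c_H)$ with $c_h\in\cP_h$ and
$c_h\subseteq c_0$. It requires commitment $d(c_0)$ and prescribes the single
base message $c_H$.

For $1\leq h\leq H$, put
$\tilde\Lambda^h_t(w,o)=8^{-|w|-1}\Lambda^h_t(w,o)$. This array is square
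summable, and it is nonzero by \eqref{eq:prize}. Its normalization to unit
Euclidean length depends only on the cell $c\in\cP_h$ containing $t$. Call it
$\alpha^h_c$. Distinct cells with the same capacity have distinct
normalizations.

The \emph{$h$th bet} of account $j$ is settled as follows. Let $w$ count the
reports $c_{h-1}$ of the other accounts. Draw $o=(y,B,\iota)$ with probability
\[
 \frac{1+\alpha^h_{c}(w,o)}{2|O|},\qquad c=c_h^j,
\]
and hold back with the remaining probability. If $o$ is drawn, the decision is
$y$, account $j$ receives $B$ and burden $\iota\min\{d(c_0^j),1\}$, and the
other accounts receive and pay nothing.

Suppose type $t$ holds one account with her true $c_0$, while every other
participant holds one account with a truthful $c_{h-1}$. There are then
$n=|z|+1$ accounts. If she reports $c_h=c$, the expectation of $8^{-n}$ times
her payoff from her $h$th bet equals
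\[
 \frac{\langle\tilde\Lambda^h_t,\alpha^h_c\rangle}{2|O|}
\]
plus a term independent of $c$. By the Cauchy--Schwarz inequality, her true
cell is the unique maximizer. Choose $\Delta>0$ no larger than any of the
finitely many losses from a false cell.

Let $\omega=1/(4|\cP_0|)$. Let $\gamma$ be zero at the lowest capacity and rise
by $\omega$ from each capacity to the next. Choose positive numbers
$\beta_1,\dots,\beta_H$ and $\beta_{H+1}=\varphi$ such that
\begin{equation}
 C\sum_{h=1}^{H+1}\beta_h\leq\frac{v\omega}{4},
 \qquad C\beta_{h+1}\leq\Delta\beta_h\quad(1\leq h\leq H).
 \label{eq:weights}
\end{equation}
In particular $\varphi b_j\leq\omega/2\leq1/8$.

With $n$ accounts, the registration stage chooses among the following mutually
exclusive events. For each $j$, with the probability in \eqref{eq:reward}, it
gives $j$ the prize, with decision $y_0$ and no burdens. For each $j$ and $h$,
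with probability $8^{-n}\beta_h$, it settles the $h$th bet of $j$. Otherwise it
holds back. The listed probabilities sum to at most
$\frac32n4^{-n}+n8^{-n}\leq\frac12$.

Finally, choose $N_0$ and then $L$ so that, for every type $t$,
\begin{equation}
 4C\,\pi_t(|z|\geq N_0)<\delta v\varphi\,\E_t4^{-|z|-1},
 \qquad \frac{4C}{L}\leq\delta v\varphi\,4^{-N_0}.
 \label{eq:length}
\end{equation}

\subsection{Iterated dominance}

\paragraph{Step 1: one account at full capacity.}
Take any portfolio of type $t$ other than a single account with her true $c_0$.
By Lemma~\ref{lem:claims}, merge it into one account with a truthful
registration. Her allocation-stage payoff is unchanged.

Fix $z$ and the other accounts, and let $n'$ be the number of those accounts.
Put $v'=u_t(y_0,\{g\},z)\geq v$ and
$\eta=C\sum_{h\leq H}\beta_h<v\omega/4\leq v/16$. Measure registration-stage
payoffs in units of $4^{-n'-1}$. A prize given to someone else is worth zero to
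her. Since $n8^{-n}\leq4^{-n}/2$ for all $n\geq0$, all bets together contribute
at most $2\eta$ in absolute value if she has no account, and at most $\eta/2$
otherwise.

Writing $\gamma_t$ for the value of $\gamma$ at her true capacity, the merged
account earns at least $(1+\gamma_t)v'-\eta/2$. If the original portfolio has
$k$ accounts, it earns at most
\[
 \begin{cases}
 2\eta, & k=0,\\
 (1+\gamma_t-\omega/2)v'+\eta/2, & k=1,\\
 \tfrac34v'+\eta/2, & k\geq2.
 \end{cases}
\]
The second line holds because an affordable false capacity is lower than the
true one. The third uses $k4^{1-k}\leq1/2$ and $1+\gamma+\varphi b_j\leq3/2$.
Each bound is strictly below the payoff of the merged account. The comparison
holds in every state, so the original portfolio is dominated.

\paragraph{Step 2: truthful registration.}
Let $1\leq h\leq H$. Suppose all remaining portfolios are single accounts with
truthful $c_0,\dots,c_{h-1}$. Replacing a false $c_h$ by the true cell leaves
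the commitment and the allocation stage unchanged. In the registration stage it
gains at least $\Delta\beta_h$ from her own $h$th bet. If $h<H$, the only other
effect is on the other accounts' $(h+1)$th bets. These have total probability
at most $\beta_{h+1}/8$, so she loses at most $C\beta_{h+1}/4$. If $h=H$, the
only other effect on her payoff is through her bonus, and she loses at most
$2\varphi C/4$. By \eqref{eq:weights}, the net gain is positive in both cases.

\paragraph{Step 3: consistent claims.}
Let $1\leq\ell\leq L$. Suppose all remaining portfolios are single, truthfully
registered accounts that are consistent before $\ell$. By
Lemma~\ref{lem:claims} and \eqref{eq:reward}, correcting an inconsistent
$\ell$th claim gains at least
\[
 \E\Bigl[\one_E\Bigl(\delta v\varphi\,4^{-|z|-1}-\frac{4C}{L}\Bigr)\Bigr]
 +\frac{\delta v\varphi}{L}\,\E_t4^{-|z|-1}
\]
under any conjecture. By \eqref{eq:length}, the inner parenthesis is
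nonnegative when $|z|<N_0$. The first term is therefore at least
$-4C\pi_t(|z|\geq N_0)/L$, and the sum is positive by \eqref{eq:length} again.

These steps leave one portfolio for each type, so Lemma~\ref{lem:deletion}
applies. At the solution, the allocation stage produces $f$ at every list of
types. Total retention never exceeds $\max\{R,1\}$. This proves sufficiency.

\subsection{Necessity}

Let $f$ be virtually implementable, and let $\sigma$ solve the mechanism with
error $\delta$. Since $\sigma_t$ is undominated when only $\sigma$ remains, it
is a best response to $\sigma$. If $\sum_s\xi_s\kappa_s\leq\kappa_t$, type $t$
can submit $\xi_s$ copies of $\sigma_s$ for every $s$. Against true
participants $z$, this produces the mechanism's outcome at the list $\xi+z$,
which is within $\delta$ of $f$. Payoffs are bounded independently of $\delta$,
so \eqref{eq:fic} holds up to a constant multiple of $\delta$. Let
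$\delta\downarrow0$.

Now assume private values, and let $t$ and $t'$ be equivalent. Their arrays
$\Lambda^{H+1}$ are proportional. Summing over $w$ shows that $\tilde u_t$ and
$\tilde u_{t'}$ are proportional. If their capacity is positive, the entry
$(y_0,\varnothing,1)$ shows that the factor is one. If it is zero, neither type
can bear a burden. In both cases their payoffs in any mechanism are
proportional. The entries at the prize show that they hold the same belief
about $[z]_H$.

If the surviving sets at some round are constant on the cells of $\cP_H$, then
the conjectures of $t$ and $t'$ induce the same distributions of other
accounts. The two types therefore delete the same portfolios. By induction,
$\sigma_t=\sigma_{t'}$. Lists that differ only by equivalent types thus receive
the same outcome in the mechanism, and their lotteries under $f$ are within
$2\delta$ of each other for every $\delta$. Hence $f$ is measurable. \qed

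\section{Commitment-Limited Users}
\label{app:limited}

We prove Theorem~\ref{thm:limited}. First modify $\Gamma$ so that it allocates
nothing when there are more than $N$ accounts, and also retains nothing when
there are more than $2N$. Equilibrium payoffs are unchanged and nonnegative. A
deviation with at most $N$ accounts earns weakly less than before, and one with
more than $N$ earns at most zero. The profile therefore remains an equilibrium.
Use this mechanism as the base, with $C=v_C+2N$.

Let $p$ be the midpoint of $\max\{1,v_D\}$ and $v_C$, and put
\[
 \mu=\frac{v_C}{p}-1,\qquad
 \psi=\frac{\tau}{N}\min\Bigl\{\frac\mu3,\frac15\Bigr\},\qquad
 L=\Bigl\lceil\frac{16C}{\delta\psi}\Bigr\rceil.
\]
A registration is a number $d\in\{0,\tau,\dots,1\}$ and requires commitment
$\max\{d,\tau\}$. If $d>0$, it prescribes one base account with commitment $d$.
If $d=0$, the account is a \emph{guest} and prescribes the empty portfolio. In
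the registration stage, let $M=\max\{N,\sum_jd_j\}$. Account $j$ receives the
good with probability $d_j/(pM)$ and pays
\[
 \frac{d_j}{M}+\psi\bigl(1+\one\{d_j>0\}\bigr)+\frac\psi4(2-b_j).
\]
The three terms are a purchase price, a fee, and a fine of at most $\psi/2$.
The probabilities sum to at most one. The payment is at most
$d_j/2+5\psi/2\leq\max\{d_j,\tau\}$.

\paragraph{Step 1: entrants hold at most one guest account.}
Since $p>v_D$, a purchase never benefits an entrant. Any nonempty portfolio
other than a single guest therefore earns at most $-2\psi$ in the registration
stage. Merging it into one guest earns at least $-3\psi/2$. The overall gain is
at least $\delta\psi/2$.

\paragraph{Step 2: users register their capacity once.}
Now $M=N$ whatever the users do, so a user's purchases are worth $\mu/N$ per
registered unit, net of their price. One account with $d=\kappa_t$ earns at
least $\mu\kappa_t/N-5\psi/2$ in the registration stage. Any other portfolio
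either registers at most $\kappa_t-\tau$ in total or pays at least $3\psi$ in
fees. In both cases it earns at most $\mu\kappa_t/N-3\psi$. Merging gains at
least $\delta\psi/2$.

\paragraph{Step 3: claims become consistent.}
The remaining registrations prescribe the base equilibrium, whether or not any
entrant holds a guest account. For $\ell=1,\dots,L$ in turn,
Lemma~\ref{lem:claims} shows that correcting an inconsistent $\ell$th claim
gains at least
\[
 \frac{\delta\psi}{4}\Bigl(\Prb(E)+\frac1L\Bigr)-\frac{4C\Prb(E)}{L}
 \geq\frac{\delta\psi}{4L}.
\]

\paragraph{Step 4: guests leave.}
A consistent guest claims nothing and pays a fee. Non-entry gains $\delta\psi$.

Every gain is at least $\delta\psi/(4L)\geq\delta^2\psi^2/(128C)$. Since
$C\leq(v_C+2)N$, Lemma~\ref{lem:deletion} gives the stated margin. At the
solution, the allocation stage reproduces the equilibrium outcome of $\Gamma$.
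\qed

\section{The Benchmark with Continuous Capacities}
\label{app:benchmark}

We prove Corollary~\ref{cor:benchmark}. Fix $a_0\in(0,1)$. The formula for
$q_R$ shows that it is bounded away from zero on $[a_0,1]$. Choose a grid step
$\tau$ with $F(\tau)<\min\{F(a_0),\inf_{a\geq a_0}q_R(a)\}$. For $a\geq a_0$,
rule \eqref{eq:threeband} then treats all $m\in[0,\tau]$ alike.

Define $\Gamma$ as follows. For each account with commitment $j\tau<1$,
independently draw $\hat a$ from $F$ conditioned on $[j\tau,(j+1)\tau)$. For
commitment one, set $\hat a=1$. Let $\hat m$ be the largest draw among the
other accounts, or zero if there are none. The account receives allocation
probability $s_jx^*(\hat a,\hat m)$ and burden $s_jr^*(\hat a,\hat m)$, where
\[
 s_j=\frac{j}{j+1}\one\{j\tau\geq a_0\}.
\]
The burden is at most $j\tau$, and $s_j$ is nondecreasing in $j$.

All commitments in $\Gamma$, and in the mechanism of
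Section~\ref{app:limited}, are positive multiples of $\tau$. Capacities may
therefore be rounded down to the grid, and users below $\tau$ are absent. This
gives an access environment with $N=K$. Under full commitment, the draws of the
present users and the capacities of the absent users are together independent
with law $F$. By the choice of $\tau$, omitting the absent users changes no
treatment. Conditional on its draw, a single account thus earns
$s_jU_C^*(\hat a)$ for a user and zero for the entrant.

An account's payoff is nonincreasing in $\hat m$, so each account in a
portfolio earns at most what it would earn alone. Every entrant portfolio
therefore earns at most zero. A user with rounded capacity $j\tau$ who does not
commit fully in one account uses only commitments below $j\tau$. Condition on
her draws, all of which are below $j\tau$. Only her highest draw can receive
the good, and her other accounts earn at most zero. She thus earns at most
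$s_jU_C^*(j\tau)$, which is no more than full commitment earns. The designated
profile is an equilibrium of $\Gamma$, with surplus at least
\[
 \frac{a_0}{a_0+\tau}\,K\int_{a_0+\tau}^1U_C^*(a)\dd F(a).
\]
This tends to $\PS^*$ as $\tau\downarrow0$ and then $a_0\downarrow0$. Apply
Theorem~\ref{thm:limited} with small $\delta$. At its solution, users earn
nonnegative registration-stage payoffs, since $\mu\tau/N\geq3\psi$. \qed

\section{Registration by Contest}
\label{app:ce}

We prove Theorem~\ref{thm:ce}. Use the direct mechanism for $f$ as the base,
with types as messages. Define $d$ and $C$ as in Section~\ref{app:main}, taking
$D\geq v$ as well.

\subsection{The mechanism}

Call $c=(\kappa_t,u_t)$ the \emph{class} of $t$, and let $\alpha_c$ be the unit
vector along $\tilde u_t\in\mathbb R^O$. Capacities are positive, so the entry
$(y_0,\varnothing,1)$ fixes the scale, and distinct classes with equal capacity
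have distinct vectors $\alpha_c$. The \emph{lottery of class $c$} has two
branches. With probability $1-\eta$, it awards the prize with probability
$\gamma$, evaluated at the capacity of $c$. With probability $\eta$, it draws
each $o\in O$ with probability $(1+\alpha_c(o))/(2|O|)$ and applies it as in a
bet. It holds back otherwise. The first branch penalizes a lower capacity, and
the second penalizes a false class with the same capacity. For small $\eta>0$,
every type therefore prefers her own class's lottery to each other affordable
one by at least some $\Delta\in(0,C]$. The numbers $C$ and $\Delta$ depend only
on $R$ and the set of classes.

With $n=|z|+1$, define the \emph{stake} of type $t$ by
$\lambda_t=\E_t[(n-1)/n^2]\leq1/4$. Under either assumption on beliefs, types
that occur together have the same stake, and a stake and a class identify at
most one type. Put $\theta=1/(4N^2)$. Every stake is at least $\theta$.
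Distinct stakes differ by at least $\theta$, because for $2\leq n<N$,
\[
 \frac{n-1}{n^2}-\frac{n}{(n+1)^2}=\frac{n^2-n-1}{n^2(n+1)^2}\geq\frac1{4N^2}.
\]
Set
\[
 \psi=\frac{\theta^2}{2N^4},\qquad
 \beta=\frac{v\psi}{8NC},\qquad
 \varphi=\frac{\beta\Delta}{4C},\qquad
 L=\Bigl\lceil\frac{8CN}{\delta\varphi v}\Bigr\rceil.
\]

A registration names one of the stakes and a class $c$, and requires commitment
$d(c)\geq v$. It prescribes one base account of the type so identified, or the
empty portfolio if there is no such type. The registration stage holds back if
there are no accounts. Otherwise it runs each of the following with probability
one half.
\begin{enumerate}
\item In the \emph{contest}, the prize goes to an account with probability
proportional to its stake. An account with stake $\lambda$ pays
$v(\lambda+\psi)\leq v$.
\item In the \emph{audit}, one account $j$ is drawn uniformly. It receives its
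class's lottery with probability $\beta$ and the prize with probability
$\varphi b_j$. Otherwise there is holdback.
\end{enumerate}
Any participant's audit payoff is at most $2\beta C$ in absolute value.

\subsection{One account per participant}

Call a participant \emph{regular} if she holds one account with her own stake.
For each irregular participant, consider the unilateral deviation that merges
her portfolio into one truthfully registered account. Regular participants do
not deviate.

Fix a realized population of $n$ people with common stake $\lambda$. Let person
$i$ hold $k_i$ accounts with total stake $x_i$. Put
\[
 y_i=\lambda+\sum_{i'\neq i}x_{i'},\qquad \zeta_i=y_i-n\lambda.
\]
In units of $v$, her contest payoff after the deviation is
$\lambda/y_i-\lambda-\psi$. The original contest payoffs sum to at most
$1-\sum_ix_i-\psi\sum_ik_i$. We use the identities
\[
 \frac{\lambda}{y_i}=\frac1n-\frac{\zeta_i}{n^2\lambda}
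 +\frac{\zeta_i^2}{n^2\lambda y_i},
 \qquad \sum_i\zeta_i=(n-1)\sum_i(x_i-\lambda).
\]
They show that the contest gains sum to at least $Z+Q$, where
\[
 Z=\sum_i(x_i-\lambda)\Bigl(1-\frac{n-1}{n^2\lambda}\Bigr),
 \qquad
 Q=\sum_i\frac{\zeta_i^2}{n^2\lambda y_i}+\psi\sum_i(k_i-1).
\]

We claim that $Q\geq\psi$ whenever someone is irregular. Suppose first that
$|x_i-\lambda|\geq\theta$ for some $i$. Since
$x_i-\lambda=\sum_{i'}\zeta_{i'}/(n-1)-\zeta_i$, some $|\zeta_{i'}|$ is at
least $\theta/3$. We have $y_{i'}\leq n\lambda+|\zeta_{i'}|$, and
$\zeta^2/(n\lambda+\zeta)$ increases in $\zeta\geq0$. The corresponding term of
$Q$ is therefore at least
\[
 \frac{\theta^2/9}{(N^2/4)(N/4+\theta/3)}\geq\frac{\theta^2}{N^3}=2N\psi.
\]
The fee term is at least $-N\psi$, so $Q\geq\psi$. Suppose instead that
$|x_i-\lambda|<\theta$ for all $i$. Then everyone has an account, and anyone
with a single account is regular. An irregular person has $k_i\geq2$, so again
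$Q\geq\psi$.

The deviations leave allocation-stage payoffs unchanged. They lose at most
$4N\beta C=v\psi/2$ in total in the audit. Let $I$ be the event that someone is
irregular. At every profile, the overall gains thus sum to at least
\begin{equation}
 \frac{\delta v}{2}\Bigl(Z+\frac\psi2\one_I\Bigr).
 \label{eq:sumgain}
\end{equation}

Take expectations under an $\varepsilon$-correlated equilibrium. Total stakes
and account numbers are bounded on its support, because all payoffs other than
contest payments are bounded and non-entry is available. Conditional on a
participant's type and portfolio, the factor $1-(n-1)/(n^2\lambda)$ has mean
zero by the definition of her stake. Hence $\E Z=0$. Only irregular
participants deviate, so the expected sum of gains is at most
$\varepsilon N\Prb(I)$. If $\varepsilon<\delta v\psi/(4N)$, comparison with
\eqref{eq:sumgain} gives $\Prb(I)=0$.

\subsection{Classes and claims}

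Everyone is now regular, so each participant is drawn in the audit with
probability at least $1/N$. Correcting a false class gains at least
\[
 \frac{\delta}{2N}(\beta\Delta-2\varphi v)\geq\frac{\delta\beta\Delta}{4N}.
\]
For smaller $\varepsilon$, all registrations in the support are truthful.
Suppose all accounts in the support are consistent before $\ell$. By
Lemma~\ref{lem:claims}, correcting an inconsistent $\ell$th claim gains at
least
\[
 \frac{\delta\varphi v}{2N}\Bigl(\Prb(E)+\frac1L\Bigr)-\frac{4C\Prb(E)}{L}
 \geq\frac{\delta\varphi v}{2NL}.
\]
For smaller $\varepsilon$, induction on $\ell$ leaves only the truthful,
consistent profile.

That profile is an exact equilibrium. Against it, \eqref{eq:sumgain} bounds the
gain of a single irregular participant from below, and $Z$ again has mean zero.
Merging and the two corrections therefore improve any other portfolio until it
becomes the truthful one.

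Up to constants that depend only on $R$ and the classes, $\psi$ has order
$N^{-8}$, both $\beta$ and $\varphi$ have order $N^{-9}$, and $L$ has order
$N^{10}/\delta$. All three thresholds for $\varepsilon$ thus exceed
$\chi\delta^2N^{-20}$ for a suitable $\chi>0$. \qed

\end{document}
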